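\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\centerline{\bf On Tomaszewski's inequality for bounded centered}
\centerline{\bf random variables without symmetry.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} Suppose that $x\in\mathbb{R}^n$ is a unit vector and that $\xi_1,\dots,\xi_n$ are independent random variables with $\E\xi_i=0$ and $|\xi_i|\leq 1$. With no symmetry assumption we prove
$$
\Pr(|\xi^Tx|\leq 1)\geq 0.45 .
$$
The constant $\frac12$, obtained by N.~Keller and O.~Klein for random signs, is false in this class. It remains true if at most one $\xi_i$ is non-symmetric. If at most two are, the best constant is $6\sqrt2-8=0.4852\dots$ If each $\xi_i$ takes two values whose probabilities differ by at most $\delta$, we obtain the bound $\frac12-C\sqrt\delta$ with an absolute constant $C$. The proofs use the Keller--Klein theorem.
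\par}

\bigskip
{\bf Introduction.}
Fix $x\in\mathbb{R}^n$ with $\|x\|_2=1$ and a random vector $\xi=(\xi_1,\dots,\xi_n)$ with independent coordinates such that
\begin{equation}
\label{class}
\E\xi_i=0,\qquad |\xi_i|\leq 1 .
\end{equation}
We ask how small $\Pr(|\xi^Tx|\leq 1)$ can be.

For a vector $\varepsilon$ of independent random signs, $\Pr(\varepsilon_i=\pm1)=\frac12$, this is Tomaszewski's problem. R.~Holzman and D.J.~Kleitman \cite{HK} obtained the bound $\frac38$. A stopping time argument, motivated by robust optimization, led A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR} to $\frac13$, and I.~Shnurnikov \cite{Sh} refined it to $0.36$. The bounds $0.406$, $0.427$ and $0.46$ followed in \cite{BH}, \cite{BHZ} and \cite{DHT}. Finally N.~Keller and O.~Klein \cite{KK} proved the sharp inequality
\begin{equation}
\label{KK}
\Pr(|\varepsilon^Tx|\leq 1)\geq \frac12 \qquad\text{for } \|x\|_2\leq 1 .
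\end{equation}

The constant in (\ref{KK}) cannot be raised, so we weaken the hypothesis. Conditioning on the $|\xi_i|$ extends (\ref{KK}) to symmetric variables in the class (\ref{class}). Upper bounds for large deviations are known for the whole class, see \cite{P1}. At the level $1$, however, the inequalities of Chebyshev and Hoeffding give nothing, and the reflection arguments of the papers above need symmetry. We know of no earlier work on Tomaszewski's problem for the whole class.

In this note we remove the symmetry assumption from the theorem of \cite{Sh} and at the same time replace $0.36$ by $0.45$. We also find the exact constants when one or two coordinates are non-symmetric, and show that (\ref{KK}) is stable under a small bias of all coordinates, uniformly in $n$ and $x$. These statements contain (\ref{KK}) as a special case. We use (\ref{KK}) and do not reprove it.

Say that a centered distribution on two points has {\it bias} $\beta\in[0,1)$ if their probabilities are $\frac{1\pm\beta}2$. The point mass at $0$ has bias $0$. Call a random variable {\it $\delta$-balanced} if its distribution is a mixture of such distributions with bias at most $\delta$. Symmetric variables are $0$-balanced. It is classical that every centered variable is $1$-balanced, see \cite{P2}.

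\begin{theor}
Let $\|x\|_2=1$, let $\xi_1,\dots,\xi_n$ be independent and satisfy {\rm (\ref{class})}, and put $p=\Pr(|\xi^Tx|\leq 1)$.

{\rm (a)} Always $p\geq 0.45$.

{\rm (b)} If at most one of the $\xi_i$ is non-symmetric, then $p\geq\frac12$. If at most two are non-symmetric, then $p\geq 6\sqrt2-8$. Both constants are best possible.

{\rm (c)} If every $\xi_i$ is $\delta$-balanced, $0\leq\delta\leq 1$, then $p\geq\frac12-C\sqrt\delta$, where $C$ is an absolute constant.
\end{theor}

We shall write $\xi^Tx$ as a mixture of shifted sums of fair signs. Extracting a coin from a random variable is a standard device for concentration functions, see \cite{AGKW}. Here it turns out that most of the shifted sums have second moment at most $1$, so that (\ref{KK}) applies to them. For the others we need the following lemma. The induction in its proof is a form of the stopping argument of \cite{BNR,Sh}.

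\begin{lemma}
Let $R=\sum a_i\varepsilon_i$ with $\sigma^2=\sum a_i^2\leq 1$, and let $c\in\mathbb{R}$. Put
\begin{equation*}
D=c^2+\sigma^2-1,\qquad \Delta=\frac12-\Pr(|c+R|\leq 1).
\end{equation*}

{\rm (i)} If $D\leq 0$, then $\Delta\leq 0$.

{\rm (ii)} If $|c|\leq 1$, then $\Delta\leq\frac18(c^2+\sigma^2)=\frac18(1+D)$.
\end{lemma}

\noindent
{\it Proof.}
If $\varepsilon_0$ is a further independent sign, then $|c+R|$ and $|c\varepsilon_0+R|$ have the same distribution. So (i) follows from (\ref{KK}).

Rescale (i) and apply it to the interval $[-t,s]$. For any weighted sum $W$ of signs this gives
\begin{equation}
\label{recip}
\Pr(W>s)+\Pr(W>t)\leq\frac12 \qquad\text{if } s,t>0,\ st\geq \E W^2 .
\end{equation}
This form of (\ref{KK}) goes back to D.~Dzindzalieta, see \cite[Section 1.2]{KK}.

We prove (ii) by induction on the number of nonzero $a_i$. We may assume that $c\geq 0$ and, by (i), that $D>0$. Then $R$ has a nonzero term, and we write $R=a\varepsilon+R'$, where $0<a\leq 1$ and the sign $\varepsilon$ is independent of $R'$. Let $z=\sigma^2-a^2$ be the variance of $R'$.

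If $c+a\leq 1$, the induction hypothesis applies to both $c\pm a+R'$ and gives
\begin{equation*}
\Delta\leq\frac{(c+a)^2+z}{16}+\frac{(c-a)^2+z}{16}=\frac{c^2+\sigma^2}8 .
\end{equation*}

Now let $c+a>1$. Put
\begin{equation*}
\mu=\max(a,c),\quad \nu=\min(a,c),\quad y=1-\mu,\quad W=\nu\varepsilon+R',
\end{equation*}
and $N(t)=\Pr(R'>t)$. Then $0\leq y<\nu$ and $\E W^2=\nu^2+z=D+1-\mu^2$. By symmetry $|c+R|$ has the same distribution as $|\mu+W|$, so
\begin{align*}
\Delta&=\Pr(W>y)+\Pr(W>1+\mu)-\tfrac12\\
&=\Pr(W>y)+\tfrac12N(1+\mu-\nu)+\tfrac12N(1+\mu+\nu)-\tfrac12 .
\end{align*}
By (\ref{KK}) we have $N(1+\mu-\nu)\leq N(1)\leq\frac14$. Hence it is enough to show
\begin{equation}
\label{goal}
\Pr(W>y)+\frac12N(1+\mu+\nu)\leq\frac12+\frac D8 .
\end{equation}

{\it Case 1}, $D\leq 2\nu y$. Then $y>0$, and $t=1+\mu+2\nu$ satisfies
\begin{equation*}
yt=1-\mu^2+2\nu y\geq \E W^2 .
\end{equation*}
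Since $\Pr(W>t)\geq\frac12N(1+\mu+\nu)$, inequality (\ref{goal}) follows from (\ref{recip}).

{\it Case 2}, $D>2\nu y$. We claim that $z^2\leq 2D$. For $D\geq\frac12$ this holds because $z\leq 1$. For $D<\frac12$ we have $y\leq\sqrt{D/2}<\frac12$, and so
\begin{equation*}
z=D+1-\mu^2-\nu^2\leq D+2y(1-y)\leq D+\sqrt{2D}\left(1-\sqrt{D/2}\right)=\sqrt{2D}.
\end{equation*}
As $\mu+\nu>1$ and $\E (R')^4\leq 3z^2$, the Markov inequality gives
\begin{equation*}
\frac12N(1+\mu+\nu)\leq\frac14\Pr(|R'|>2)\leq\frac{3z^2}{64}\leq\frac D8 .
\end{equation*}
Together with $\Pr(W>y)\leq\frac12$ this proves (\ref{goal}). \qed

\bigskip
\noindent
{\it Proof of the theorem.}
Represent each $\xi_i$ as a mixture of centered distributions on at most two points of $[-1,1]$. In (b) use symmetric components for the symmetric variables, and in (c) use components with bias at most $\delta$. It suffices to prove the bounds for each fixed choice of components.

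Discard the summands $x_i\xi_i$ that vanish identically; if none remains, then $p=1$. The others have the form
\begin{equation*}
x_i\xi_i=h_i(\eta_i-\beta_i),\qquad \Pr(\eta_i=\pm1)=\frac{1\pm\beta_i}2,
\end{equation*}
where $h_i\neq 0$, $0\leq\beta_i<1$ and $|h_i|(1+\beta_i)\leq|x_i|$. Multiplying all $h_i$ by a number greater than $1$ cannot increase $p$. So we may assume
\begin{equation}
\label{norm}
\sum_i h_i^2(1+\beta_i)^2=1 .
\end{equation}

Realize $\eta_i$ as $B_i+(1-B_i)\varepsilon_i$, where $B_i\in\{0,1\}$, $\Pr(B_i=1)=\beta_i$, and all the $B_i$ and $\varepsilon_i$ are independent. Our sum becomes $c+R$, where
\begin{equation*}
c=\sum_i Z_i,\qquad Z_i=h_i(B_i-\beta_i),\qquad R=\sum_i h_i(1-B_i)\varepsilon_i .
\end{equation*}
Conditionally on $B=(B_i)$ we are in the setting of the lemma, with
$\sigma^2=\sum h_i^2(1-B_i)\leq 1$. From now on $c$, $\sigma$, $D$ and $\Delta$ are functions of $B$, and
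\begin{equation*}
p=\frac12-\E\Delta .
\end{equation*}
From $B_i^2=B_i$ we get
\begin{equation*}
Z_i^2+h_i^2(1-B_i)-h_i^2(1+\beta_i)^2=-2h_i^2\beta_i(1+B_i).
\end{equation*}
Summing over $i$ and using (\ref{norm}), we obtain the identity on which all three parts rest:
\begin{equation}
\label{D}
D=2\sum_{i<j}Z_iZ_j-2\sum_i h_i^2\beta_i(1+B_i).
\end{equation}
If at most one $\beta_i$ is nonzero, the first sum vanishes almost surely. Then $D\leq 0$, and $p\geq\frac12$ by the lemma. So we assume below that at least two $\beta_i$ are nonzero.

\medskip
{\it Part} (a). We always have $\Delta\leq\frac12$, and $|c|>1$ implies $D>0$. The lemma therefore gives
\begin{equation}
\label{loss}
8\,\E\Delta\leq \E\left[(1+D)\mathbf 1_{\{D>0\}}\right]+3\Pr(|c|>1).
\end{equation}
To estimate the two terms, put
\begin{gather*}
v_i=\E Z_i^2=h_i^2\beta_i(1-\beta_i),\qquad g_i=h_i^2\beta_i^2,\\
v=\sum v_i,\qquad g=\sum g_i,\qquad u=v+2g=\sum h_i^2\beta_i(1+\beta_i)>0 .
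\end{gather*}
The Cauchy inequality and (\ref{norm}) yield $u^2\leq g$. So $t=2g/u$ satisfies $2u\leq t\leq 1$. Since $v=u(1-t)$, it follows that
\begin{equation}
\label{tv}
2v\leq t(1-t)\leq t,\qquad v\leq\frac18,\qquad u\leq\frac12 .
\end{equation}

By (\ref{D}) we have $\E D=-2u$. The variables $Z_iZ_j$, $i<j$, and $B_k$ are pairwise uncorrelated, hence
\begin{equation*}
\Var D=2v^2-2\sum v_i^2+4\sum v_ig_i\leq 2v^2+2\sum g_i^2\leq 2v^2+2g^2 .
\end{equation*}
Let $\theta=\Var D/(4u^2)$. By (\ref{tv}),
\begin{equation}
\label{theta}
\theta\leq\frac{(1-t)^2}2+\frac{t^2}8=\frac12-t(1-t)-\frac{3t^2}8\leq\frac12-2v-\frac32v^2 .
\end{equation}
The number $\ell=2u(1+\theta)$ lies in $(0,2)$, so $(1+D)\mathbf 1_{\{D>0\}}\leq(1+D/\ell)^2$. Thus
\begin{equation}
\label{first}
\E\left[(1+D)\mathbf 1_{\{D>0\}}\right]\leq\frac{(\ell-2u)^2+4u^2\theta}{\ell^2}=1-\frac1{1+\theta}.
\end{equation}

For the second term put $w_i=h_i^2(1+\beta_i)^2$, so that $\sum w_i=1$. We have $h_i^2\leq w_i-2v_i$ and $w_i-8v_i=h_i^2(1-3\beta_i)^2\geq 0$. Hence
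\begin{equation*}
\sum(\E Z_i^4-3v_i^2)=\sum v_i(h_i^2-6v_i)\leq\sum v_i(w_i-8v_i)\leq v(1-8v).
\end{equation*}
Therefore $\E c^2=v$ and $\Var(c^2)\leq 2v^2+v(1-8v)=v-6v^2$. The one-sided Chebyshev inequality gives
\begin{equation}
\label{second}
\Pr(|c|>1)\leq\frac{\Var(c^2)}{\Var(c^2)+(1-v)^2}\leq\frac{v-6v^2}{1-v-5v^2}.
\end{equation}

Substituting (\ref{theta}), (\ref{first}) and (\ref{second}) in (\ref{loss}), we find
\begin{align*}
8\,\E\Delta&\leq 1-\frac2{3-4v-3v^2}+\frac{3v-18v^2}{1-v-5v^2}\\
&=\frac25-\frac{(17v-1)^2+v^2(33-384v-315v^2)}{5(3-4v-3v^2)(1-v-5v^2)} .
\end{align*}
The last denominator is positive for $0\leq v\leq\frac18$, and the numerator is nonnegative there. Indeed, for $v\leq\frac2{25}$ we have $33-384v-315v^2>0$. For $\frac2{25}\leq v\leq\frac18$ we have
\begin{equation*}
(17v-1)^2\geq\left(\tfrac92v\right)^2>20v^2,\qquad 33-384v-315v^2>-20 .
\end{equation*}
So $\E\Delta\leq\frac1{20}$, that is, $p\geq 0.45$.

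\medskip
{\it Part} (b). It remains to consider $\beta_1,\beta_2>0$ and $\beta_i=0$ for $i\geq 3$. By the lemma $p\geq\frac12\Pr(D\leq 0)$, so it is enough to prove
\begin{equation}
\label{two}
\Pr(D>0)\leq(3-2\sqrt2)^2=17-12\sqrt2=0.0294\dots
\end{equation}
By (\ref{D}) and the inequality of arithmetic and geometric means, $D>0$ implies $Z_1Z_2>0$ and
\begin{equation}
\label{amgm}
|B_1-\beta_1|\,|B_2-\beta_2|>2\sqrt{\beta_1\beta_2(1+B_1)(1+B_2)} .
\end{equation}
This excludes $(B_1,B_2)=(0,0)$. Assume that $\Pr(D>0)>0$.

{\it Case 1}, $h_1h_2>0$. Then $D>0$ only for $(B_1,B_2)=(1,1)$. For $\gamma=\sqrt{\beta_1\beta_2}$ inequality (\ref{amgm}) gives
\begin{equation*}
4\gamma<(1-\beta_1)(1-\beta_2)\leq(1-\gamma)^2 .
\end{equation*}
Hence $\gamma<3-2\sqrt2$. Since $\Pr(D>0)=\gamma^2$, we get (\ref{two}).

{\it Case 2}, $h_1h_2<0$. Then $D>0$ is possible only for the outcomes $(1,0)$ and $(0,1)$. For $(1,0)$ inequality (\ref{amgm}) gives
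\begin{equation*}
\beta_2>\frac{8\beta_1}{(1-\beta_1)^2}\geq 8\beta_1+16\beta_1^2 ,
\end{equation*}
and for $(0,1)$ the same holds with the indices exchanged. These two conditions are incompatible, so we may assume that $D>0$ only for $(1,0)$. The tangent to $16\beta^3$ at $\beta=\frac1{20}$ gives $16\beta_1^3\geq 0.12\beta_1-0.004$. Therefore
\begin{align*}
\Pr(D>0)=\beta_1(1-\beta_2)&\leq\beta_1-8\beta_1^2-16\beta_1^3\\
&\leq 0.004+0.88\beta_1-8\beta_1^2\leq 0.0282,
\end{align*}
and (\ref{two}) holds again.

To see that the constants are best possible, take $x=(\frac1{\sqrt2},\frac1{\sqrt2})$ and
\begin{equation}
\label{example}
\Pr\left(\xi_i=\frac{1-\beta}{1+\beta}\right)=\frac{1+\beta}2,\qquad \Pr(\xi_i=-1)=\frac{1-\beta}2,\qquad i=1,2,
\end{equation}
with $0\leq\beta<3-2\sqrt2$. Then $\frac{1-\beta}{1+\beta}>\frac1{\sqrt2}$, so $|\xi^Tx|\leq 1$ exactly when $\xi_1\neq\xi_2$. Thus $p=\frac12(1-\beta^2)$. This equals $\frac12$ for $\beta=0$ and tends to $6\sqrt2-8$ as $\beta\to 3-2\sqrt2$.

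\medskip
{\it Part} (c). Now all $\beta_i\leq\delta$, and $\delta>0$. We use Esseen's form \cite{Es} of the Kolmogorov--Rogozin inequality. It gives an absolute constant $A$ such that for all real $a_i$ and every interval $I$ of length at most $y$, where $y>0$,
\begin{equation}
\label{esseen}
\Pr\Bigl(\sum a_i\varepsilon_i\in I\Bigr)\leq A\Bigl(\sum\min(1,a_i^2/y^2)\Bigr)^{-1/2}.
\end{equation}
Let $n$ denote the number of remaining summands. Define
\begin{gather*}
K(y)=\sum\min(1,h_i^2/y^2),\qquad K_B(y)=\sum(1-B_i)\min(1,h_i^2/y^2),\\
\rho=\sqrt{1-\sigma^2},\qquad d=\max(|c|-\rho,0).
\end{gather*}
If $d=0$, then $\Delta\leq 0$. Otherwise part (i) of the lemma applies after $c$ is moved towards $0$ by the distance $d$. This move adds an interval of length at most $d$ to the admissible values of $R$. So by (\ref{esseen})
\begin{equation}
\label{shift}
\Delta\leq A\,K_B(y)^{-1/2}\qquad\text{if } 0<d\leq y .
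\end{equation}

Next we show that
\begin{equation}
\label{tail}
\Pr(d>y)\leq\delta K(y)\qquad\text{for all } y>0 .
\end{equation}
We may assume $\delta K(y)\leq 1$. Let $L=\{i:|h_i|>y\}$, so that $\delta|L|\leq 1$. By (\ref{norm}),
\begin{equation*}
\rho^2=\sum h_i^2(B_i+2\beta_i+\beta_i^2)\geq\sum h_i^2\beta_i .
\end{equation*}
If $B_i=0$ for all $i\in L$, then the Cauchy inequality gives
\begin{equation*}
\Bigl(\sum_{i\in L}Z_i\Bigr)^2=\Bigl(\sum_{i\in L}h_i\beta_i\Bigr)^2\leq\delta|L|\sum_{i\in L}h_i^2\beta_i\leq\rho^2 .
\end{equation*}
So $d>y$ requires that $B_i=1$ for some $i\in L$, or that $|\sum_{i\notin L}Z_i|>y$. These events have probabilities at most $\delta|L|$ and $\delta\sum_{i\notin L}h_i^2/y^2$. This proves (\ref{tail}). Letting $y\to 0$, we also get $\Pr(d>0)\leq\min(\delta n,1)$.

Let $m\geq 0$ be the largest integer with $4^m\leq\min(n,1/\delta)$. The function $K$ is nonincreasing and takes all values in $(0,n]$. Choose $y_0>\dots>y_m>0$ with $K(y_j)=4^j$, and put $y_{m+1}=0$. By the above,
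\begin{equation*}
\Pr(d>y_j)\leq 4^j\delta,\qquad j=0,\dots,m+1 .
\end{equation*}
Since $\E(K(y)-K_B(y))\leq\delta K(y)$, the Markov inequality shows that, outside an event of probability at most $2\delta(m+1)$, we have $K_B(y_j)\geq 4^j/2$ for all $j\leq m$. On the exceptional event and on the event $d>y_0$ we use $\Delta\leq\frac12$. Elsewhere, if $y_{j+1}<d\leq y_j$, we use (\ref{shift}) with $y=y_j$. The result is
\begin{equation*}
\E\Delta\leq\delta(m+1)+\frac\delta2+\sum_{j=0}^m 4^{j+1}\delta\cdot\frac{\sqrt2A}{2^j}\leq(2+8\sqrt2A)\,2^m\delta .
\end{equation*}
As $2^m\leq\delta^{-1/2}$, this proves (c) with $C=2+8\sqrt2A$. \qed

\bigskip
\begin{remark}
The best constant for the whole class {\rm (\ref{class})} is not determined here. By {\rm (a)} and {\rm (b)} it lies between $0.45$ and $6\sqrt2-8$, and we conjecture that it equals $6\sqrt2-8$. Example {\rm (\ref{example})} shows that for $\delta<3-2\sqrt2$ the error term in {\rm (c)} must be at least $\delta^2/2$. We do not know its true order.
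\end{remark}

\end{document}
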